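# CONSTANT FOLDING IN JACOBIAN ACCUMULATION: A SHORT PROOF FOR CODES AND A COUNTEREXAMPLE FOR FACE ELIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumann and Utke asserted that their constant folding algorithm never increases the least number of variable multiplications needed to accumulate a Jacobian. We prove this by a substitution when the minimum ranges over all straight-line codes, with the variable partial derivatives treated as independent inputs and all constants available at compile time.

When the minimum ranges over face elimination sequences, as in their formal statement, the assertion is false. Folding one edge with label 1 can raise the optimum from at most $8N^2+12N$ to at least $9N^2$. The assertion is restored for elimination sequences if vertices of the line graph may be split, labels are classified by static rules, and no folding step turns trivial labels into a nontrivial one.

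**Key words.** Jacobian accumulation, constant folding, face elimination, vertex splitting

**AMS subject classifications.** 90C27, 26B10, 68N99

## 1. The Problem.

A program for a function $\boldsymbol f:\mathbb R^n\to\mathbb R^m$ determines a directed acyclic graph (DAG) whose edges carry local partial derivatives. Some of these do not depend on the input. In

$$y=\exp(\sin x+\cos x),$$

for example, both edges entering the sum carry the label 1. Contracting them gives a smaller graph on which to search for a cheap way of computing the Jacobian. The question is whether the cheapest way can be lost.

The main result of Naumann and Utke [7] is that their folding algorithm for DAGs does not lose it. Their abstract poses the optimization problem in terms of codes built from multiplications and additions. Their Section 3 defines the optimum in terms of face elimination, and their proof edits an optimal elimination sequence step by step. We know of no other proof and of no earlier correction.

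The two formulations have different answers. For codes, a few lines show that folding leaves the optimum unchanged. **For face elimination as defined in [7], the statement is false, so it cannot be proved at its stated strength.** We disprove it and prove a corrected version for elimination sequences.

Section 2 fixes the models. Section 3 contains the proof for codes (Proposition 1), the corrected elimination statement (Proposition 2), and the counterexample (Proposition 3). The three proofs are independent and use no result of [7]. Section 4 examines three further examples, and Section 5 draws conclusions.

## 2. Background.

We refer to [3] for automatic differentiation and to [5] for face elimination. Other optimality-preserving reductions are studied in [4]. The effect of algebraic dependences between labels, which we exclude, is the subject of [6].

Several ideas used below are known. Substituting into a straight-line program is a standard device of algebraic complexity [2]. Vertex splitting in the line graph is described by Griewank and Walther [3, p. 205]. Separating vertex sets are used for lower bounds in [7, Section 3.1]. Zhou [8] identified circular dependences between eliminations as an obstacle to optimal face elimination. Our counterexample is built so that folding creates such a cycle.

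### 2.1. Accumulation Codes.

Let $G$ be a DAG with sources $X$ and sinks $Y$. All other vertices are *intermediate*. We write $P_v$ and $S_v$ for the predecessors and successors of $v$.

An edge $(i,j)$ has a label $c_{ji}$, which is either a real *constant* or *variable*. The constants $\pm1$ are *trivial*. Variable labels are distinct indeterminates. This also applies to a folded graph, which is a new instance with its own indeterminates. The Jacobian $J(G)$ is given by the path formula [1]

$$J(G)_{yx}=\sum_{\pi:\,x\to y}\ \prod_{(i,j)\in\pi}c_{ji},\qquad x\in X,\ y\in Y. \tag{2.1}$$

A *code* for $G$ is a straight-line program that computes these polynomials from the variable labels and real constants by addition, subtraction, and multiplication. As in [7], a multiplication is free if one factor is trivial or both are constant. Any other multiplication is *variable* and costs 1. Additions and subtractions are free. The least cost of a code is $\mathrm{code}(G)$.

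### 2.2. Elimination Sequences.

The *line graph* of $G$ has a labeled *inner* vertex for each edge of $G$ and a *terminal* for each element of $X\cup Y$. Its arcs are

$$(h,i)\to(i,j),\qquad x\to(x,j),\qquad (i,y)\to y\qquad (x\in X,\ y\in Y).$$

An arc between inner vertices is a *face*. Consider three moves on inner vertices.

- **(F)** Given a face $(p,q)$, add a vertex $f$ with $P_f=P_p$, $S_f=S_q$, and label $c_qc_p$. Remove the arc $(p,q)$. Remove $p$ if it has no successor left, and $q$ if it has no predecessor left.
- **(M)** Merge two *twins*, that is, vertices with equal predecessor sets and equal successor sets, and add their labels.
- **(S)** Split a vertex into two copies with the same label. The copies share its predecessors and divide its successors into two nonempty parts, or vice versa.

A *face elimination* in the sense of [5, 7] is a move (F) followed by the prescribed merges; absorption is a merge of $f$. A sequence is *complete* if it leaves no face, and its cost is its number of variable multiplications. Let $\mathrm{face}(G)$ be the least cost of a complete face elimination sequence.

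Every move preserves the following two properties, in which the edges of $G$ are regarded as distinct symbols.

- **(I1)** Each inner vertex has a predecessor and a successor. Its label is a nonempty sum of paths of $G$ with a common *tail* and a common *head*. Along each arc $(p,q)$, the head of $p$ is the tail of $q$. A terminal counts as its own tail and head.
- **(I2)** Expanding the products of labels along all terminal-to-terminal paths yields each $X$–$Y$ path of $G$ exactly once.

Indeed, (F) replaces two consecutive factors by their product, (M) collects terms, and (S) only redistributes paths. Twins have the same tail and head because they share a predecessor and a successor.

The *type* of a face $(p,q)$ is the triple consisting of the tail of $p$, the head of $p$, and the head of $q$. Its middle entry is the *pivot*.

## 3. Constant Folding and Optimality.

We restate Algorithm 3 of [7].

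**ALGORITHM 1** (constant folding). *Apply the following steps to $G$.*

*(1) Eliminate each intermediate vertex that has only constant incident edges and has a single successor or a single predecessor.*

*(2a) Contract each trivial edge $(i,j)$ with $i$ intermediate and $S_i=\{j\}$.*

*(2b) Contract each trivial edge $(i,j)$ with $j$ intermediate and $P_j=\{i\}$.*

All our definitions are symmetric under reversal of the edges. Up to this symmetry, every step takes a constant edge $r=(i,j)$ with $S_i=\{j\}$, removes $i$, and gives $(h,j)$ the label

$$c'_{jh}=c_{jh}+c_{ji}c_{ih},\qquad h\in P_i. \tag{3.1}$$

Here $c_{jh}=0$ if the edge $(h,j)$ was absent. The new label is variable exactly when $c_{jh}$ or $c_{ih}$ is. Moreover,

$$c_{ji}=\pm1\quad\text{whenever some } c_{ih}\text{ is variable.} \tag{3.2}$$

### 3.1. Codes.

**PROPOSITION 1.** *If $G'$ arises from $G$ by any sequence of steps of Algorithm 1, then $\mathrm{code}(G')=\mathrm{code}(G)$.*

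*Proof.* Consider one step. By (2.1), substituting (3.1) into $J(G')$ gives $J(G)$. By (3.2), evaluating (3.1) is free. Hence $\mathrm{code}(G)\le\mathrm{code}(G')$.

Conversely, take a code for $G$. For each variable $c'_{jh}$, solve (3.1) for the old variable labels by setting

$$\begin{array}{ll}
c_{jh}:=c'_{jh}-c_{ji}c_{ih} &\text{if only } c_{jh}\text{ is variable},\\
c_{ih}:=c_{ji}(c'_{jh}-c_{jh}) &\text{if only } c_{ih}\text{ is variable},\\
c_{jh}:=c'_{jh},\quad c_{ih}:=0 &\text{if both are variable}.
\end{array}$$

By (3.2), these assignments are free and satisfy (3.1). Placed in front of the code, they therefore make it compute $J(G')$. Substitution leaves constants unchanged, so free multiplications remain free. Hence $\mathrm{code}(G')\le\mathrm{code}(G)$. ∎

The optional steps (4a) and (4b) of [7] are covered as well, since they change only constant labels and leave the polynomials (2.1) unchanged.

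### 3.2. Face Elimination with Splitting.

Proposition 1 does not say that the new code is an elimination sequence. To obtain one we allow (S), and we classify labels statically.

Give trivial labels, other constants, and variable labels the *ranks* 0, 1, and 2. A product has the larger rank of its factors. A sum has the larger rank of its terms, but at least 1. Thus accidents such as $2\cdot\frac12=1$ are not exploited. A multiplication costs 1 exactly when the ranks of its factors sum to at least 3. Let $\mathrm{split}(G)$ be the least cost, in this sense, of a complete sequence of moves (F), (M), and (S).

Call a folding step *tame* if each new label $c'_{jh}$ has rank at most that of one of the existing edges among $(h,i)$ and $(h,j)$. Steps (2a) and (2b) are tame unless they add two trivial labels. Step (1) is tame whenever its constants are nontrivial.

**PROPOSITION 2.** *If $G'$ arises from $G$ by tame steps of Algorithm 1, then $\mathrm{split}(G')\le\mathrm{split}(G)$.*

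*Proof.* Consider one step. Whenever both $(h,i)$ and $(h,j)$ exist, retain one of maximal rank and discard the other. If $i$ loses all its predecessors, discard $i$ and $r$ too. Call the result $G^-$. Contracting $r$, if it is still present, gives the graph underlying $G'$. By tameness, no label of $G'$ has larger rank than its counterpart in $G^-$.

The legality of moves does not depend on labels, and their cost is monotone in the ranks. It therefore suffices to carry a complete sequence through the deletion and the contraction without adding a move (F) or raising a rank.

*Deletion.* Set the symbols of the discarded edges to zero. At each stage of a complete sequence for $G$, call a vertex *live* if it lies on a terminal-to-terminal path whose labels are all nonzero. Initially the live vertices induce the line graph of $G^-$.

A product of symbolic labels vanishes exactly when a factor does, and a sum exactly when both terms do. Hence a move does not affect the liveness of vertices that it does not involve, and the following statements hold.

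- In (F), $f$ is live exactly when $p$ and $q$ both were. In that case $p$ stays live exactly when it has another live successor, and symmetrically for $q$.
- In (M), the merged vertex is live exactly when at least one twin was.
- In (S), the vertex was live exactly when at least one copy is.

If both factors, both twins, or both copies are live, the subgraph induced by the live vertices thus undergoes a move of the same kind. Otherwise it is unchanged up to renaming. This gives a complete sequence for $G^-$. No rank rises, because terms are only omitted from sums.

*Contraction.* Take a complete sequence for $G^-$. Since $r$ is the only path from $i$ to $j$, properties (I1) and (I2) show that every inner vertex with tail $i$ and head $j$ has the symbolic label $r$. Call these vertices *special*. No two are adjacent, and (F) never creates one.

At each stage, bypass the special vertices: join the predecessors of each to its successors, and remove it. No arc arises twice. Indeed, a bypass cannot duplicate an existing arc by (I1), or another bypass by (I2). In particular, special vertices are never merged.

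Initially this gives the line graph of the contracted graph. The moves translate as follows.

- A move on nonspecial vertices remains a move of the same kind.
- Splitting a special vertex changes nothing.
- A move (F) on $(p,q)$ with $q$ special becomes a split of $p$, in which the copy $f$ takes the successors $S_q$. If $q$ was the only successor of $p$, it merely renames $p$. The case where $p$ is special is symmetric.

No rank rises, because factors are only omitted from products. Bypassing creates no face in a graph without faces, so the new sequence is complete. ∎

### 3.3. Face Elimination without Splitting.

The last case above locates the gap in [7], where eliminations involving $r$ are skipped. Such an elimination can leave two copies of a label, and later steps may treat the copies differently. Without (S), the folded graph may be unable to follow.

**PROPOSITION 3.** *For every $N\ge1$ there is a DAG $G$ on which Algorithm 1 performs a single tame step (2a), without absorption, and produces a graph $G'$ with*

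$$\mathrm{face}(G)\le 8N^2+12N,\qquad \mathrm{face}(G')\ge 9N^2.$$

*The same holds for step (2b), and for step (1) with the upper bound increased by 3. Thus each step can increase the optimum, as these graphs show for $N\ge13$.*

*Proof.* Take sets $X_0,X_1$ of sources and $Y_0,Y_1$ of sinks, each of size $N$, and intermediate vertices $i,j,k,u_0,u_1,w_0,w_1$. For $a\in\{0,1\}$ put $\bar a=1-a$. The edges are

$$X_0\to i\to j,\qquad X_1\to j,\qquad j\to k\to Y_0\cup Y_1,$$

$$X_a\to u_a\to Y_a,\qquad u_a\to k,\qquad X_a\to w_a\to Y_{\bar a},\qquad j\to w_a,$$

where a set stands for each of its elements. Let $c_{ji}=1$, and let all other labels be variable. The algorithm contracts $(i,j)$ and stops. In $G'$ every source is joined to $j$, and every label is variable.

*Upper bound for $G$.* We name faces by their types. First eliminate $(i,j,k)$, $(i,j,w_0)$, and $(i,j,w_1)$, at no cost. Put $j_0=i$ and $j_1=j$. We now have the line graph of a DAG in which $j_a$ has predecessors $X_a$ and successors $k,w_0,w_1$. For each $a$ proceed as follows.

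1. For all $y\in Y_a$, eliminate $(j_a,k,y)$, $(j_a,w_{\bar a},y)$, and $(u_a,k,y)$. The first two products merge into one vertex $(j_a,y)$. The third is absorbed by $(u_a,y)$.
2. For all $x\in X_a$, eliminate $(x,j_a,k)$, $(x,u_a,k)$, and $(x,j_a,w_a)$. The first two products both have the successors $(k,y)$ with $y\in Y_{\bar a}$, so they merge into one vertex $(x,k)$. The third is absorbed by $(x,w_a)$.

This takes $12N$ eliminations in all. For $x\in X_a$, the remaining faces are

$$(x,j_a,y),\ (x,u_a,y)\quad(y\in Y_a),\qquad (x,k,y),\ (x,w_a,y)\quad(y\in Y_{\bar a}).$$

There are $8N^2$ of them, and eliminating them creates no new face.

*Lower bound for $G'$.* Fix a complete face elimination sequence. Each $x$–$y$ path of $G'$ corresponds to a path in the line graph, which we follow through the sequence. When (F) removes one of its faces $(p,q)$, we *shorten* it by replacing $p,q$ with $f$. At a merge we pass to the merged vertex.

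The pivots along the path are initially its intermediate vertices, and each shortening removes one. The final shortening eliminates a face of type $(x,v,y)$. Call $v$ the *last pivot* of the path, and charge this elimination to the pair $(x,y)$. Different types require different eliminations.

For $x\in X_a$, the $x$–$y$ paths include

$$\begin{array}{llll}
x\,u_a\,y, & x\,j\,w_{\bar a}\,y, & x\,j\,k\,y &\text{if } y\in Y_a,\\
x\,w_a\,y, & x\,u_a\,k\,y, & x\,j\,k\,y &\text{if } y\in Y_{\bar a}.
\end{array}$$

In each row the first two paths share no intermediate vertex, so every pair is charged at least twice. It is charged a third time if the last pivot of $x\,j\,k\,y$ is $k$ in the first row, or $j$ in the second.

Now choose $x_a\in X_a$ and $y_b\in Y_b$ for $a,b\in\{0,1\}$. Consider the first elimination that shortens one of the four paths $x_a\,j\,k\,y_b$. Until then only merges have affected these paths, so their inner vertices have the form $p_a,q,s_b$, with a common $q$. There are two cases.

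- The face is $(p_a,q)$. Both paths from $x_a$ lose the pivot $j$. Hence $x_a\,j\,k\,y_a$ has last pivot $k$.
- The face is $(q,s_b)$. Both paths to $y_b$ lose the pivot $k$. Hence $x_{\bar b}\,j\,k\,y_b$ has last pivot $j$.

In either case the four pairs are charged at least nine times in total. Matching $X_0$ with $X_1$ and $Y_0$ with $Y_1$ partitions all pairs into $N^2$ such groups. Every multiplication is variable, so $\mathrm{face}(G')\ge9N^2$.

*The other steps.* For (2b), reverse all edges. For (1), give $(i,j)$ and all edges entering $i$ the label 2. The first three eliminations in $G$ now cost 1 each. The only nonvariable label that ever occurs in a sequence for $G'$ is 4, on the edges from $X_0$ to $j$. Every charged multiplication is therefore still variable. ∎

This refutes Propositions 1 and 2 of [7], whether labels are classified by value or by rank. Counting all multiplications does not help: for $N=13$ the bounds are then 1511 and 1521.

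## 4. Case Studies.

### 4.1. Three-Address Code.

The large in-degrees in the example for step (2a) are inessential. Compute each nonsource vertex as a sum of nonlinear unary functions of its predecessors, except that $i$ enters $j$ as a plain final summand. Write the sums with binary additions.

Contracting the trivial edges other than $(i,j)$ takes only free face eliminations and gives $G$. Algorithm 1 contracts $(i,j)$ as well and gives $G'$. Both bounds therefore hold for a program whose operations are at most binary.

### 4.2. A Sum of Trivial Labels.

Let $x\to h$ carry a variable label $z$, and let $h\to i$, $i\to y$, and $h\to y$ carry the label 1. Eliminating forward computes $z+z$ at no cost. Folding gives a path with labels $z$ and 2, on which every complete sequence costs 1.

Tameness therefore cannot be dropped from Proposition 2. Proposition 1 is unaffected, since a code may still compute $z+z$.

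### 4.3. Duplication of a Variable Label.

The optional step (3b) of [7] replaces a trivial edge $(i,j)$ with $S_j=\{k\}$ by an edge $(i,k)$. Proposition 3 of [7] asserts that this also preserves optimality.

Join each of $x_1,x_2$ to both $i$ and $j$, and add $i\to j$, $i\to y_1$, and $j\to y_2$. Let $c_{ji}=1$, with all other labels variable. Eliminating the two faces $(x_s,i,j)$ is free and leaves four faces, so the optimum is at most 4. After step (3b) there are six paths of length two, and they require six variable eliminations of different types. Thus this assertion fails too.

## 5. Conclusion: Consequences for Practical Use.

Algorithm 1 preserves the optimal cost of an accumulation code, because each step is a free substitution with a free inverse on the new labels. It can nevertheless remove every optimal solution from the space of face elimination sequences, since an edge with label 1 allows labels to be copied at no cost. A tool that needs a guarantee for elimination sequences can obtain one by folding only tame steps, classifying labels by rank, and admitting vertex splits in its search.
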